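# Equivalence of measures and recovery of the range for nonstationary multivariate Matérn processes

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 60G30, 62M30, 62M40

*Keywords:* Cross-covariance; Equivalence of Gaussian measures; Infill asymptotics; Matérn; Microergodicity; Nonstationary

## Abstract

We determine when two nonstationary multivariate Matérn models of Kleiber and Nychka give equivalent Gaussian measures on a bounded connected open set in $\mathbb R^d$. The variance, anisotropy and smoothness functions are smooth, and the matrix of cross-correlation coefficients is constant and positive definite. For $d\le 3$, the range of a single component can be multiplied by any smooth positive function without leaving its equivalence class, provided the variance is adjusted. For $d=2,3$ the joint law behaves differently. If two components are correlated and their anisotropy matrices are nonproportional on a dense set, then all their parameters are determined up to one global scale constant. The same holds within the model with a common anisotropy function and distinct constant smoothnesses. In one-parameter families of range functions that only the cross-covariance separates, the minimax mean squared error from $n$ gridded sites has order $1/\log n$ for $d=2$ and $n^{-1/3}$ for $d=3$, and no other design improves this order. The effect is absent for $d=1$, while for $d\ge4$ every parameter is microergodic.

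## 1. Introduction

Spatial data often consist of one realization of a process on a fixed region. In this setting some covariance parameters cannot be learned, however densely the process is sampled, because different values give equivalent probability measures. A function of the parameters is called microergodic if different values of it always give orthogonal measures [14]. Microergodicity is necessary for consistent estimation. Our goal is to find the microergodic quantities of a model that is both nonstationary and multivariate.

For the stationary Matérn model, Zhang [17] showed that when $d\le3$ only one combination of the variance and the range is microergodic. Anderes [1] separated the two for $d\ge5$. The case $d=4$ was treated by Bolin and Kirchner [5] and Pillai [13]. A recent general approach through expansions of the spectral density is given in [19].

Paciorek and Schervish [12] and Stein [15] allowed the Matérn parameters to vary with location, and Anderes and Stein [2] studied their local estimation. Equivalence of measures is understood for other nonstationary scalar constructions. Benassi et al. [4] studied Gaussian processes defined by elliptic pseudodifferential operators. Bolin and Kirchner [5] characterized equivalence for Whittle–Matérn fields with variable coefficients, where for $d\le3$ the range coefficient is again undetermined inside the domain.

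The multivariate Matérn model is due to Gneiting et al. [6]. Zhang and Cai [18] and Bachoc et al. [3] gave sufficient conditions for equivalence in the stationary bivariate case with a common smoothness. Their conditions are Zhang's condition applied to each entry of the covariance matrix. Kleiber and Nychka [10] combined the nonstationary and multivariate constructions, and estimated a variance function and a range function for each component.

These results suggest that the range functions in [10] cannot be separated from the variance functions when $d\le3$. We ask whether a second, correlated component changes this, and find that for $d=2,3$ it does.

The main idea is that the nonstationary cross-covariance is slightly asymmetric. At lag $\ell$ the asymmetry has relative size $\ell$, and it involves the gradient of the range. There are about $\ell^{-d}$ nearly independent increments at that lag, so the total information behaves like the sum of $\ell^{2-d}$ over dyadic $\ell$. This sum diverges when $d\ge2$. No such term occurs in a direct covariance, which is symmetric, or in a stationary Matérn model, which has no gradients.

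The principle that a spectral perturbation is invisible when its order is lower by more than $d/2$ is familiar [4,14], as is the use of quadratic variations [1,8]. To our knowledge, the classification below, the recovery of the range from the cross-covariance, and the associated rates are new.

Section 2 gives the equivalence criterion and its consequences. Section 3 constructs an estimator, and Section 4 gives its mean squared error with a matching lower bound. Section 5 contains examples and Section 6 a discussion. All proofs are in the Appendix.

## 2. Equivalence of measures

Let $D\subset\mathbb R^d$ be nonempty, bounded, open and connected. A parameter $\theta$ consists of a positive definite $p\times p$ matrix $(\beta_{ij})$ with unit diagonal and, for $i=1,\dots,p$, positive functions $\sigma_i,\nu_i$ and a positive definite $d\times d$ matrix function $\Sigma_i$. All functions are $C^\infty$ on $\mathbb R^d$ and constant outside a compact set. Only their values on $D$ matter. Put $s_i=\nu_i+d/2$ and

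$$\Sigma_{ij}=\frac{\Sigma_i(x)+\Sigma_j(y)}2,\qquad \nu_{ij}=\frac{\nu_i(x)+\nu_j(y)}2,\qquad Q_{ij}=(x-y)^\top\Sigma_{ij}^{-1}(x-y).$$

With $M_\nu(r)=r^\nu K_\nu(r)$, the model of [10, Theorem 1] is

$$C_{ij}(x,y)=\beta_{ij}\,\sigma_i(x)\sigma_j(y)\,|\Sigma_{ij}|^{-1/2}M_{\nu_{ij}}\big(Q_{ij}^{1/2}\big).\tag{1}$$

Let $P_\theta$ be the law of the mean zero Gaussian process $(Z_1(x),\dots,Z_p(x))$, $x\in D$, with this covariance. We write $\equiv$ for equivalence of measures and mark a second parameter with a tilde.

Apart from a factor depending on the smoothness, and a logarithm at integer smoothness, the leading nonsmooth term of (1) is

$$L_{ij}(x,y)=\beta_{ij}\,\sigma_i(x)\sigma_j(y)\,|\Sigma_{ij}|^{-1/2}Q_{ij}^{\nu_{ij}}.$$

Say that $\theta$ and $\tilde\theta$ have *contact of order $m$* if $\tilde\nu_i=\nu_i$ on $D$ for all $i$ and, for all $i,j$ and each $x\in D$,

$$\tilde L_{ij}(x,y)-L_{ij}(x,y)=O\big(\|x-y\|^{2\nu_{ij}+m}\big)\quad\text{as }y\to x.$$

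**Theorem 1.** *The measures $P_\theta$ and $P_{\tilde\theta}$ are equivalent if and only if*

* *(a) for $d=1$: $\theta$ and $\tilde\theta$ have contact of order 1;*
* *(b) for $d=2,3$: $\theta$ and $\tilde\theta$ have contact of order 2;*
* *(c) for $d\ge4$: $\theta=\tilde\theta$ on $D$.*

*Otherwise they are orthogonal.*

Contact of order 1 says that the stationary models obtained by freezing the parameters at a point have the same leading terms. Contact of order 2 also involves the gradients of the parameters, so it cannot be checked on the frozen models.

### 2.1. Range functions

For a smooth function $u$, constant outside a compact set, let $\theta^u$ be obtained from $\theta$ by the replacements

$$\Sigma_i\mapsto e^{u}\Sigma_i,\qquad \sigma_i\mapsto e^{s_iu/2}\sigma_i,\qquad i=1,\dots,p.$$

This multiplies every range by $e^{u(x)/2}$. Define

$$U_\theta=\{x\in D:\ s_j(x)\Sigma_i(x)\ne s_i(x)\Sigma_j(x)\text{ for some }i,j\text{ with }\beta_{ij}\ne0\}.$$

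**Theorem 2.** *Let $d\le3$.*

*(a) The laws of the single component $Z_i$ under $\theta$ and $\tilde\theta$ are equivalent if and only if, on $D$, we have $\tilde\nu_i=\nu_i$, $\tilde\Sigma_i=e^{u_i}\Sigma_i$ and $\tilde\sigma_i=e^{s_iu_i/2}\sigma_i$ for some smooth $u_i$.*

*(b) If $d=1$, then $P_{\theta^u}\equiv P_\theta$ for every $u$. If $d=2,3$, then $P_{\theta^u}\equiv P_\theta$ if and only if $\nabla u=0$ on $U_\theta$.*

*(c) Let $d=2,3$ and $p\ge2$. Join $i$ to $j$ when $\beta_{ij}\ne0$ and $\Sigma_i(x),\Sigma_j(x)$ are nonproportional for $x$ in a dense subset of $D$. If this graph is connected, then $P_{\tilde\theta}\equiv P_\theta$ if and only if $\tilde\theta=\theta^u$ on $D$ for a constant $u$.*

Thus the marginal laws leave $p$ arbitrary functions undetermined, while under (c) the joint law leaves one number.

Suppose instead that all components share one anisotropy function, under both $\theta$ and $\tilde\theta$. Then equivalence forces $\tilde\theta=\theta^u$, and $U_\theta$ is the set where two correlated components differ in smoothness. If this set is dense and $d=2,3$, again only one constant is undetermined.

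### 2.2. Isotropic components and the cross-correlation coefficient

Isotropic components have proportional anisotropy matrices, so Theorem 2(c) does not apply. Let $p=2$, let $\nu_1,\nu_2$ be constant, and write $\Sigma_i=e^{\tau_i}I$ and $\mu_i=\sigma_ie^{-s_i\tau_i/2}$. With $s=(s_1+s_2)/2$,

$$L_{12}(x,y)=\beta_{12}\,\mu_1(x)\mu_2(y)\,e^{\psi(\tau_2(y)-\tau_1(x))}\|x-y\|^{\nu_1+\nu_2},\qquad \psi(z)=\frac{\nu_2-\nu_1}4z-s\log\cosh\frac z2.\tag{2}$$

In the stationary case with $d\le 3$, a nonzero $\beta_{12}$ is not microergodic, since a change in it can be offset by a change in $\tau_2-\tau_1$. Nonstationarity can remove this freedom.

**Theorem 3.** *Let $d=2,3$, let $\theta$ be as above with $\beta_{12}\ne0$, and let $\tilde\theta$ be any bivariate parameter.*

*(a) If $\nabla\tau_1$ and $\nabla\tau_2$ are linearly independent at some point of $D$, then $P_{\tilde\theta}\equiv P_\theta$ implies $\tilde\beta_{12}=\beta_{12}$.*

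*(b) Suppose these gradients are linearly independent on a dense subset of $D$ and have no common zero in $D$. Then $P_{\tilde\theta}\equiv P_\theta$ if and only if, on $D$, $\tilde\theta$ is isotropic with the same $\beta_{12},\nu_i,\mu_i$ and, for a constant $c$, either*

$$(\tilde\tau_1,\tilde\tau_2)=(c+\tau_1,\,c+\tau_2),\qquad\text{or}\qquad \nu_1=\nu_2\ \text{ and }\ (\tilde\tau_1,\tilde\tau_2)=(c-\tau_1,\,c-\tau_2).$$

The second alternative is an inversion. With equal smoothnesses, both range functions can be replaced by their reciprocals without leaving the equivalence class.

## 3. Estimation

We estimate $\gamma\in[-1,1]$ in the family $\theta^{\gamma u}$, where $\theta$ and $u$ are known and $d=2,3$. By Theorem 2(a), no single component admits a consistent estimator of $\gamma$.

Let $\nu_-$ and $\nu_+$ be the smallest and largest values of the smoothness functions under consideration. Put $s_\pm=\nu_\pm+d/2$, and fix an integer $N\ge s_++3$. A *filter* is a finitely supported real sequence $(c_k)_{k\in\mathbb Z^d}$ such that $\hat c(\eta)=\sum_kc_ke^{\mathrm ik^\top\eta}$ is $O(\|\eta\|^{2N})$ at the origin.

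Take components $i,j$, filters $c,c'$, a closed ball $B\subset D$ and a small $\ell_0>0$. For $I=(x,\ell)$, with $\ell\le\ell_0$ a power of $1/2$ and $x\in B\cap\ell\mathbb Z^d$, define the increments

$$X_I=\ell^{-\nu_i(x)}\sum_kc_kZ_i(x+\ell k),\qquad Y_I=\ell^{-\nu_j(x)}\sum_kc'_kZ_j(x+\ell k).\tag{3}$$

Let $\lambda_I$ be the derivative of $E_\gamma(X_IY_I)$ at $\gamma=0$. For observations on $D\cap h\mathbb Z^d$, with $h$ a power of $1/2$, set

$$\hat\gamma=\frac{\sum_I\lambda_I\{X_IY_I-E_0(X_IY_I)\}}{\sum_I\lambda_I^2},\tag{4}$$

where both sums run over $\ell\ge h$. The estimator requires no matrix inversion.

## 4. Asymptotic mean squared error

Put $\mathcal I_n=\log n$ if $d=2$, and $\mathcal I_n=n^{1/3}$ if $d=3$.

**Theorem 4.** *Let $d=2,3$, and suppose $\nabla u\neq0$ at some point of $U_\theta$. There are positive constants $K_1,K_2$ with the following properties.*

*(a) For every set of $n\ge2$ sites in $D$, and every estimator $\bar\gamma$ based on all components at those sites,*
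$$\sup_{|\gamma|\le1}E_\gamma(\bar\gamma-\gamma)^2\ge K_1/\mathcal I_n .$$

*(b) There is a choice of $i,j,c,c',B,\ell_0$ such that, for all small $h$ and with $n=\#(D\cap h\mathbb Z^d)$, the estimator (4) satisfies*
$$\sup_{|\gamma|\le1}E_\gamma(\hat\gamma-\gamma)^2\le K_2/\mathcal I_n .$$

The rates do not depend on the smoothness. In the plane, each halving of the grid spacing adds a roughly constant amount of information.

## 5. Examples

### 5.1. A common range function

Take a correlated bivariate process with a common range, $\Sigma_1=\Sigma_2=e^\tau I$, and constant smoothnesses. By (1),

$$\frac{C_{12}(x,y)}{C_{12}(y,x)}=\frac{\sigma_1(x)\sigma_2(y)}{\sigma_2(x)\sigma_1(y)}.$$

The marginals determine $\sigma_1e^{-s_1\tau/2}$ and $\sigma_2e^{-s_2\tau/2}$. For $d=2,3$, the asymmetry also determines $\sigma_2/\sigma_1$ up to a constant factor. Together these give $\tau$ up to an additive constant exactly when $\nu_1\ne\nu_2$.

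The synthetic example in [10] has this form, with smoothnesses $2$ and $1/2$ on an interval. There every smooth range function is compatible with the true one, in the sense of Theorem 2(b). On a planar domain the same smoothnesses determine the range function up to a constant factor. With equal smoothnesses, even a constant range cannot be consistently distinguished from a varying one when $d\le3$.

### 5.2. Two different range functions

Let $D=(0,1)^2$, $\beta_{12}\ne0$, $\tau_1(x)=x_1$ and $\tau_2(x)=x_2$, with constant smoothnesses. By Theorem 3, any other value of $\beta_{12}$ gives an orthogonal measure, whatever the remaining parameters. If $\nu_1\neq\nu_2$, both ranges are determined up to one common factor. If $\nu_1=\nu_2$, the model with $\tilde\tau_i=-x_i$ and the same $\mu_i$ is equivalent to the true one, although its ranges decrease where the true ranges increase.

## 6. Discussion

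In two and three dimensions, a correlated second variable can identify features of a nonstationary covariance that no amount of data on the first variable reveals. Theorems 1–3 are unchanged by finitely many independent replicates, since equivalence and orthogonality pass to finite products.

The information accumulates slowly, and it relies on the particular cross-covariance (1). We have assumed smooth parameter functions, constant $\beta_{ij}$ and no measurement error. We have constructed estimators only in one-parameter families, and rates for estimating an entire unknown range function remain open.

## Appendix

We write $\lesssim$ for an inequality up to a constant and $\asymp$ for a two-sided one. When $\tilde\nu_i=\nu_i$ on $D$, we may and do take these functions equal on $\mathbb R^d$.

### A.1. Preliminaries

Let $\kappa_i=(4\pi)^{d/4}2^{(\nu_i-1)/2}\sigma_i$. For fixed $i,j$, abbreviate

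$$s=\tfrac12\{s_i(x)+s_j(y)\},\qquad q=\xi^\top\Sigma_{ij}\xi,\qquad A=\beta_{ij}\kappa_i(x)\kappa_j(y)\Gamma(s).$$

The spectral formula for the Matérn function gives

$$C_{ij}(x,y)=(2\pi)^{-d}\int e^{\mathrm i(x-y)^\top\xi}\,a(x,y,\xi)\,d\xi,\qquad a=A(1+q)^{-s}.\tag{5}$$

Inserting $\Gamma(s)(1+q)^{-s}=2\int_0^\infty t^{2s}e^{-t^2(1+q)}dt/t$ gives the mixture representation of [10,12,15]:

$$C_{ij}(x,y)=\beta_{ij}\int_0^\infty\!\!\int\Phi_i(x;v,t)\Phi_j(y;v,t)\,dv\,\frac{dt}t.\tag{6}$$

Here $\Phi_i(x;\cdot,t)$ is $\sqrt2\,\kappa_i(x)t^{s_i(x)}e^{-t^2/2}$ times the normal density with mean $x$ and covariance $t^2\Sigma_i(x)$.

Let $\Delta=\tilde C-C$. For finitely many observations with nonsingular covariance matrices $V$ and $\tilde V$, the symmetrized Kullback–Leibler divergence is

$$J=\tfrac12\|V^{-1/2}(\tilde V-V)\tilde V^{-1/2}\|_F^2 .$$

By Hájek's theorem [7], the two Gaussian measures are equivalent if $J$ is bounded over all finite sets of observations, and orthogonal otherwise.

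Put $\delta=1/8$ and $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. For a smooth function $\rho$, constant outside a compact set, let $S^\rho$ consist of the symbols satisfying

$$|\partial_x^\alpha\partial_\xi^{\alpha'}b(x,\xi)|\lesssim\langle\xi\rangle^{\rho(x)-|\alpha'|+\delta|\alpha|}\quad\text{for all }\alpha,\alpha'.$$

The operator $\mathrm{Op}(b)$ has kernel $(2\pi)^{-d}\int e^{\mathrm i(x-y)^\top\xi}b(x,\xi)\,d\xi$. We use the following standard facts [11, Chapters 2 and 3].

* An amplitude $a(x,y,\xi)$ as in (5) defines the operator with symbol $b\sim\sum_\alpha\frac{(-\mathrm i)^{|\alpha|}}{\alpha!}\partial_\xi^\alpha\partial_y^\alpha a|_{y=x}$. The $\alpha$ term is lower in order by $(1-\delta)|\alpha|$.
* The symbol of a product or adjoint is the product or conjugate of the symbols, up to a term lower in order by $1-\delta$.
* An operator of constant order $r$ maps $H^{k+r}$ boundedly into $H^k$. Multiplying an operator on its two sides by cutoffs with disjoint supports gives a smoothing operator.
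* The operator $G_\rho=\mathrm{Op}(\langle\xi\rangle^{-\rho(x)})$ has a parametrix $\Pi_\rho$ of order $\rho$, so that $\Pi_\rho G_\rho-\mathrm{Id}$ is smoothing.

All bounds depend on finitely many symbol seminorms. These facts hold for variable order because the terms of each expansion obey the pointwise bounds, while the remainder has arbitrarily low constant order; see also [9].

Let $\mathcal E$ be the space of finitely supported real signed measures on $D$, and put

$$\|f\|_\rho^2=\|G_\rho f\|_{L^2}^2+\|f\|_{H^{-N}}^2 .$$

The parametrix gives $\|f\|_{H^{-s_+}}\lesssim\|f\|_{s_i}$. If $\rho,\rho'\ge s_-$ and $b\in S^{-\rho-\rho'}$, then $\Pi_\rho^*\mathrm{Op}(b)\Pi_{\rho'}$ has order zero. Hence

$$|\langle\mathrm{Op}(b)g,f\rangle|\lesssim\|f\|_\rho\|g\|_{\rho'},\qquad f,g\in\mathcal E.\tag{7}$$

### A.2. An upper bound on the divergence

Fix $\chi\in C_c^\infty$ equal to $1$ near $\overline D$.

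**Lemma 5.** *Let $\rho=s_i$ and $0<r\le2$. On $\mathcal E$,*

$$\|g\|_{\rho+r}\lesssim\|\chi G_\rho g\|_{H^{-r}}+\|g\|_{H^{-N}}.\tag{8}$$

*For each $k\ge1$ there is a subspace of $\mathcal E$ of codimension less than $k$ on which $\|g\|_{\rho+r}\lesssim k^{-r/d}\|g\|_\rho$.*

**Proof.** Modulo a smoothing operator, $G_{\rho+r}=(G_{\rho+r}\Pi_\rho)G_\rho$, and the first factor has order $-r$. Also $(1-\chi)G_\rho$ is smoothing on distributions supported in $\overline D$. This proves (8).

Both $\chi G_\rho g$ and $g$ are supported in a fixed compact subset of an open cube, so their Sobolev norms are equivalent to periodic ones. Require their Fourier coefficients to vanish at frequencies below a small multiple of $k^{1/d}$, imposing no condition for small $k$. This uses fewer than $k$ conditions. It bounds the right side of (8) by a multiple of $k^{-r/d}(\|G_\rho g\|_{L^2}+\|g\|_{H^{r-N}})$. Since $N-r\ge s_+$, the claim follows. $\square$

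**Lemma 6.** *For $f_1,\dots,f_p\in\mathcal E$, we have $\operatorname{Var}\sum_i\int Z_i\,df_i\asymp\sum_i\|f_i\|_{s_i}^2$.*

**Proof.** By (6) and positive definiteness of $(\beta_{ij})$, it suffices to treat $p=1$. We drop the component index, write $\rho$ for $s_1$, and identify $C$ with its operator. The upper bound follows from (5) and (7).

Choose $\epsilon>0$ with $a(x,x,\xi)\ge2\epsilon\langle\xi\rangle^{-2\rho(x)}$. Then $b=\{a(x,x,\xi)-\epsilon\langle\xi\rangle^{-2\rho(x)}\}^{1/2}$ lies in $S^{-\rho}$. The operator $C-\epsilon G_\rho^*G_\rho-\mathrm{Op}(b)^*\mathrm{Op}(b)$ has order $-2\rho-1+\delta$. By (7),

$$\|G_\rho f\|_{L^2}^2\lesssim\langle Cf,f\rangle+\|f\|_\rho\|f\|_{\rho+1-\delta}.\tag{9}$$

Suppose that $\|f_n\|_\rho=1$ and $\langle Cf_n,f_n\rangle\to0$. By Rellich's theorem, a subsequence converges in $H^{-N}$ to a distribution $f$ supported in $\overline D$. By (6), Fatou's lemma and continuity, $\langle f,\Phi(\cdot\,;v,t)\rangle=0$ for all $v,t$.

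Integrate this identity against $\varphi(v)t^{-\rho(v)}/\kappa(v)$, where $\varphi\in C_c^\infty$. This gives $\langle f,\varphi_t\rangle=0$, where

$$\varphi_t(x)=E\left[\frac{\kappa(x)}{\kappa(X)}\,t^{\rho(x)-\rho(X)}\varphi(X)\right],\qquad X=x+t\,\Sigma(x)^{1/2}W,$$

and $W$ is standard normal. For $t\le1$, each $x$-derivative of $\{\rho(x)-\rho(X)\}\log t$ is bounded by $t|\log t|$ times a polynomial in $\|W\|$. The function itself is $O(t|\log t|\,\|W\|)$. By dominated convergence, $\varphi_t\to\varphi$ with all derivatives near $\overline D$ as $t\to0$. Thus $f=0$.

Now $\chi G_\rho f_n$ is bounded in $L^2$ and tends to zero as a distribution, so it tends to zero in $H^{-1+\delta}$. By (8), $\|f_n\|_{\rho+1-\delta}\to0$. Then (9) gives $\|f_n\|_\rho\to0$, a contradiction. $\square$

**Lemma 7.** *Suppose $\tilde\nu_i=\nu_i$ for all $i$, and let $0<r\le2$. Suppose that on $D\times D$ each $\Delta_{ij}$ is the kernel of an operator with symbol in $S^{-s_i-s_j-r}$. Then for any $n$ sites,*

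$$J\lesssim\sum_{k=1}^nk^{-2r/d}.$$

**Proof.** By (7), the bilinear form of $\Delta$ is bounded by a multiple of $\sum_{i,j}\|f_i\|_{s_i}\|g_j\|_{s_j+r}$. Apply Lemma 5, Lemma 6 for both parameters, and the min–max principle. The singular value of $V^{-1/2}(\tilde V-V)\tilde V^{-1/2}$ with index $p(k-1)+1$ is then $O(k^{-r/d})$. Summing the squares proves the lemma. $\square$

### A.3. Increments

For a kernel $K$ and $I=(x,\ell)$, write

$$K[I]=\ell^{-\nu_i(x)-\nu_j(x)}\sum_{k,k'}c_kc'_{k'}K(x+\ell k,x+\ell k').$$

Thus $E(X_IY_I)=C_{ij}[I]$.

**Lemma 8.** *(a) The joint covariance matrix of all the variables (3) has bounded operator norm. The bound is uniform over the family $\theta^{\gamma u}$, $|\gamma|\le1$.*

*(b) Let $0\le m\le2$, and let $K$ be the kernel of $\mathrm{Op}(b)$, where $|b(x,\xi)|\lesssim\langle\xi\rangle^{-s_i(x)-s_j(x)-m}$ for $x\in D$. Then $K[I]=O(\ell^m)$.*

*(c) Suppose also that $b-b_m=O(\|\xi\|^{-s_i-s_j-m-1/2})$ for $x\in D$ and $\|\xi\|\ge1$. Here $b_m$ is continuous for $\xi\ne0$ and positively homogeneous in $\xi$ of degree $-s_i(x)-s_j(x)-m$. Then, uniformly for $x\in B$,*

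$$\ell^{-m}K[I]\longrightarrow\Lambda(x)=(2\pi)^{-d}\int\hat c(\eta)\overline{\hat c'(\eta)}\,b_m(x,\eta)\,d\eta .$$

*If $b_m(x_0,\cdot)\not\equiv0$, the filters can be chosen so that the continuous function $\Lambda$ is nonzero at $x_0$.*

**Proof.** (a) It suffices to treat the $X_I$. Differentiating the normal density shows that, for some $\epsilon>0$,

$$|\partial_x^\alpha\Phi_i(x;v,t)|\lesssim t^{\nu_i(x)-|\alpha|}\,g_t(v-x),\qquad g_t(v)=t^{-d/2}e^{-\epsilon\|v\|^2/t^2}.$$

For small $t$ this uses $|\log t|\le1/t$. For large $t$, the factor $e^{-t^2/2}$ absorbs all powers of $t$.

Let $F_I(v,t)=\ell^{-\nu_i(x)}\sum_kc_k\Phi_i(x+\ell k;v,t)$. Note that $\ell^{\nu_i(x')-\nu_i(x)}\asymp1$ when $\|x'-x\|\lesssim\ell$. For $t\le\ell$, we therefore have

$$|F_I|\lesssim(t/\ell)^{\nu_-}\sum_k|c_k|\,g_t(v-x-\ell k).$$

For $t>\ell$ we use Taylor's theorem, since a filter annihilates polynomials of degree less than $2N$. After decreasing $\epsilon$, it gives

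$$|F_I|\lesssim(\ell/t)^{2N-\nu_+}g_t(v-x).$$

The Gram matrix of the functions $g_t(\cdot-x)$, $x\in\ell\mathbb Z^d$, has row sums $O(\max(1,t/\ell)^d)$. Hence, for any coefficients $\zeta_{x,\ell}$,

$$\Big\|\sum_x\zeta_{x,\ell}F_{(x,\ell)}(\cdot,t)\Big\|_{L^2}\lesssim\min(t/\ell,\ell/t)^{\min(\nu_-,1)}\Big(\sum_x\zeta_{x,\ell}^2\Big)^{1/2}.$$

Sum over $\ell$, apply the Cauchy–Schwarz inequality, and integrate against $dt/t$. By (6), $\operatorname{Var}\sum_I\zeta_IX_I\lesssim\sum_I\zeta_I^2$. All constants are uniform in $\gamma$.

(b), (c) Substituting $\xi=\eta/\ell$ gives

$$\ell^{-m}K[I]=(2\pi)^{-d}\int\sum_kc_ke^{\mathrm ik^\top\eta}\,\overline{\hat c'(\eta)}\;\ell^{-s_i(x)-s_j(x)-m}\,b(x+\ell k,\eta/\ell)\,d\eta .$$

The integrand is bounded by a multiple of $\min(1,\|\eta\|^{-2s_-})$, which is integrable. This proves (b). Dominated convergence along any sequence $x_n\to x$, $\ell_n\to0$ proves the uniform limit.

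Finally, take $\hat c'(\eta)=\{\sum_l\sin^2(\eta_l/2)\}^N$, and let $c$ range over the shifts of $c'$. The resulting values of $\Lambda(x_0)$ are the Fourier coefficients of the periodic function

$$\hat c'(\eta)^2\sum_{k\in\mathbb Z^d}b_m(x_0,\eta+2\pi k).$$

If they all vanish, the sum vanishes off $2\pi\mathbb Z^d$. Near $\eta=0$, the terms with $k\ne0$ have a bounded sum, whereas the term $k=0$ is unbounded by homogeneity. This is a contradiction. $\square$

**Corollary 9.** *Suppose $\tilde\nu=\nu$. Suppose that some $\Delta_{ij}$ satisfies the hypotheses of Lemma 8(b) and (c), with $b_m\not\equiv0$ on $D$ and $2m\le d$. Then $P_\theta$ and $P_{\tilde\theta}$ are orthogonal.*

**Proof.** Choose the filters, $B$ and $\ell_0$ so that $|\Delta_{ij}[I]|\gtrsim\ell^m$. Write finitely many of the increments as $X=TZ$ and $Y=T'Z$, where $Z$ is the vector of observations. Lemma 8(a) bounds the operator norms of $TV^{1/2}$ and $T'\tilde V^{1/2}$. Therefore

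$$J\gtrsim\|T(\tilde V-V)T'^\top\|_F^2\ge\sum_I\Delta_{ij}[I]^2\gtrsim\sum_\ell\ell^{2m-d}.$$

The last sum is unbounded as more scales are included. $\square$

### A.4. Expansion of the difference

Assume $\tilde\nu=\nu$ and fix $i,j$. For $\|\xi\|\ge1$, we have $\tilde a-a=w+w_2$ up to a term of order $-2s-4$, where

$$w=\tilde A\tilde q^{-s}-Aq^{-s},\qquad w_2=-s\,(\tilde A\tilde q^{-s-1}-Aq^{-s-1}).$$

Let $b$ be the symbol of $\Delta_{ij}$. Write $w=\|\xi\|^{-2s}w_*$, where $w_*$ is homogeneous of degree zero, and put

$$b_0=w|_{y=x},\qquad b_1=-\mathrm i\,\nabla_\xi\cdot\big(\|\xi\|^{-2s}\nabla_yw_*\big)\big|_{y=x}.$$

These are homogeneous of degrees $-2s$ and $-2s-1$. For large $\xi$, the difference $b-b_0$ has order $-2s-1+\delta$.

Suppose $b_0=0$ for $x\in D$. Then the logarithmic term produced by differentiating $s$ vanishes, and $b_1=-\mathrm i\nabla_\xi\cdot\nabla_yw|_{y=x}$ on $D$. The symbol expansion gives

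$$b=\omega b_1+R\quad\text{for }x\in D,\qquad \omega b_1\in S^{-s_i-s_j-1},\quad R\in S^{-s_i-s_j-7/4}.\tag{10}$$

Here $\omega(\xi)$ is a smooth even cutoff, vanishing near $0$ and equal to $1$ for $\|\xi\|\ge1$. The kernel on $D\times D$ depends only on the symbol at points $x\in D$.

**Lemma 10.** *Assume $\tilde\nu=\nu$. Contact of order 1 holds if and only if $b_0=0$ on $D$ for all $i,j$. Equivalently, for all $i,j$ and at each point $(x,x)$ with $x\in D$, either $\beta_{ij}=\tilde\beta_{ij}=0$ or*

$$\tilde\Sigma_{ij}=\lambda\Sigma_{ij},\qquad\tilde A=\lambda^sA\qquad\text{for some }\lambda>0.\tag{11}$$

*Contact of order 2 holds if and only if $b_0=b_1=0$ on $D$ for all $i,j$.*

**Proof.** Up to a smooth positive factor common to both models, $L_{ij}=A|\Sigma_{ij}|^{-1/2}Q_{ij}^{\nu_{ij}}$. Equality of these homogeneous functions, with parameters frozen at $(x,x)$, is equivalent to the stated alternative. So is $\tilde A\tilde q^{-s}=Aq^{-s}$. This proves the first part.

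Now fix $x$ and assume (11) with $A\ne0$. Both second-order conditions are invariant under linear changes of coordinates, so take $\Sigma_{ij}(x,x)=I$. With $y=x+z$, write

$$\tilde A\lambda^{-s}/A=1+v^\top z+O(\|z\|^2),\qquad \tilde\Sigma_{ij}/\lambda-\Sigma_{ij}=\sum_kz_kE_k+O(\|z\|^2).$$

Put $T(z)=\sum_kz_k\,z^\top E_kz$ and $e=(\operatorname{tr}E_k)_{k\le d}$, and let $\nu=s-d/2$ at $(x,x)$. Then

$$\frac{\tilde L_{ij}}{L_{ij}}=1+\big(v-\tfrac12e\big)^\top z-\nu\frac{T(z)}{\|z\|^2}+O(\|z\|^2),$$

$$\frac{w}{Aq^{-s}}=v^\top z-s\sum_kz_k\frac{\xi^\top E_k\xi}{\|\xi\|^2}+O(\|z\|^2).$$

Thus second-order contact at $x$ and $b_1(x,\cdot)=0$ are, respectively, the identities

$$\nu T(z)=\|z\|^2\big(v-\tfrac12e\big)^\top z,\qquad (s+1)T(\xi)=\|\xi\|^2\Big\{v^\top\xi+\sum_k(E_k\xi)_k\Big\}.$$

Each identity forces $T(z)=\|z\|^2f^\top z$ for some vector $f$. Taking the Laplacian of this relation gives

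$$\sum_k(E_kz)_k=(1+d/2)f^\top z-\tfrac12e^\top z .$$

Both identities then reduce to $\nu f=v-e/2$. $\square$

We also need $w$ when $\tilde\theta=\theta^u$. Put $\varepsilon=u(y)-u(x)$ and $\varpi=\xi^\top\Sigma_j(y)\xi/(2q)$. Direct substitution gives

$$w=Aq^{-s}\big\{e^{s_j(y)\varepsilon/2}(1-\varpi+\varpi e^\varepsilon)^{-s}-1\big\}=Aq^{-s}\varepsilon H.\tag{12}$$

Here $H$ is smooth and homogeneous of degree zero in $\xi$, and

$$H|_{y=x}=\frac{s_j}2-s\varpi=\frac{\xi^\top(s_j\Sigma_i-s_i\Sigma_j)\xi}{4q}.$$

Therefore $b_0=0$ and

$$b_1=-\frac{\mathrm i}4\,(\nabla u)^\top\nabla_\xi\Big\{Aq^{-s-1}\,\xi^\top(s_j\Sigma_i-s_i\Sigma_j)\xi\Big\}.\tag{13}$$

### A.5. Proofs of the theorems

**Proof of Theorem 1.** Apply Lemma 8(c) to $C_{ii}$, with $m=0$ and $c=c'\ne0$. It shows that $\sum_kc_kZ_i(x+\ell k)$ has variance of exact order $\ell^{2\nu_i(x)}$. If $\tilde\nu_i(x)\ne\nu_i(x)$, the ratio of the two variances tends to $0$ or $\infty$, so the measures are orthogonal. Assume from now on that $\tilde\nu=\nu$.

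If some $b_0$ is nonzero on $D$, Corollary 9 with $m=0$ gives orthogonality. Otherwise (10) holds. For $d=1$, Lemma 7 with $r=1$ then bounds $J$. With Lemma 10, this proves (a).

Let $d\ge2$, with all $b_0$ zero on $D$. If some $b_1$ is nonzero on $D$, Corollary 9 with $m=1$ gives orthogonality. Otherwise Lemma 7 applies with $r=7/4$, and it bounds $J$ when $d\le3$. With Lemma 10, this proves (b).

Let $d\ge4$, and suppose the measures are equivalent. By (11) with $i=j$, we have $\tilde\Sigma_i=e^u\Sigma_i$ and $\tilde\sigma_i=e^{s_iu/2}\sigma_i$ on $D$ for a smooth $u$. Use (12) with $i=j$, where $H|_{y=x}=0$. Then $w$ vanishes to second order on the diagonal. The symbol expansion gives $b=b_2+O(\|\xi\|^{-2s-3+3\delta})$, where, at $y=x$,

$$b_2=sAq^{-s-1}(1-e^{-u})-(\nabla u)^\top\nabla_\xi\big\{\nabla_\xi\cdot(Aq^{-s}\nabla_yH)\big\}.$$

This is homogeneous of degree $-2s-2$. Integrate it over a line that misses the origin and is parallel to $\nabla u(x)$, taking any direction if $\nabla u(x)=0$. The second term integrates to zero, because the function in braces decays. The first has nonzero integral if $u(x)\ne0$. Corollary 9 with $m=2$ therefore forces $u=0$ on $D$.

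This holds for every component, and (11) then gives $\tilde\beta_{ij}=\beta_{ij}$. The converse is trivial. $\square$

**Proof of Theorem 2.** For $p=1$, the condition in (a) is (11). When it holds, (13) gives $b_1=0$. Theorem 1 and Lemma 10 now prove (a).

The case $d=1$ of (b) follows from $b_0=0$. Let $d=2,3$ and $\nabla u(x)\ne0$. The function in braces in (13) tends to zero at infinity. Its derivative in the direction $\nabla u(x)$ therefore vanishes identically only if the function does. That happens exactly when $\beta_{ij}=0$ or $s_j\Sigma_i=s_i\Sigma_j$ at $x$. This proves (b).

For (c), suppose the measures are equivalent, and take the functions $u_i$ from (a). Along an edge of the graph, (11) gives

$$e^{u_i}\Sigma_i+e^{u_j}\Sigma_j=\lambda(\Sigma_i+\Sigma_j).$$

Hence $u_i=u_j$ on a dense set, and so on $D$. By connectedness of the graph, all $u_i$ equal one function $u$. Lemma 10 then gives $\tilde\beta_{ij}=\beta_{ij}$ for all pairs, so $\tilde\theta=\theta^u$. Since $U_\theta$ is dense and $D$ is connected, (b) shows that $u$ is constant. The converse also follows from (b). $\square$

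**Proof of Theorem 3.** Suppose the measures are equivalent. By Theorem 2(a), $\tilde\theta$ is isotropic with the same $\nu_i$ and $\mu_i$. Put $z=\tau_2-\tau_1$ and $\tilde z=\tilde\tau_2-\tilde\tau_1$. By (2), contact of order 2 gives $\tilde\beta_{12}/\beta_{12}=e^k$ for some constant $k$, together with

$$\psi(\tilde z)=\psi(z)-k,\qquad\psi'(\tilde z)\nabla\tilde\tau_2=\psi'(z)\nabla\tau_2\qquad\text{on }D.\tag{14}$$

The function $\psi$ is strictly concave. Also $\nabla z\ne0$ wherever $\nabla\tau_1,\nabla\tau_2$ are independent. So arbitrarily near any such point there is a ball on which the gradients are independent and $\psi'(z)\ne0$.

On this ball, (14) gives $\psi'(\tilde z)\ne0$. Hence $\tilde z=F(z)$ for a smooth function $F$ on an interval, with $F'=\psi'(z)/\psi'(\tilde z)\neq0$. The second equation of (14) becomes $\nabla\tilde\tau_2=F'(z)\nabla\tau_2$. Equality of mixed partial derivatives gives

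$$F''(z)\,dz\wedge d\tau_2=0 .$$

Since $dz\wedge d\tau_2=-d\tau_1\wedge d\tau_2\ne0$, the function $F$ is affine, say $F(z)=\alpha z+\alpha_0$.

By analyticity, $\psi(\alpha z+\alpha_0)=\psi(z)-k$ for all real $z$. Differentiating twice gives

$$\alpha^2\operatorname{sech}^2\{(\alpha z+\alpha_0)/2\}=\operatorname{sech}^2(z/2).$$

Comparing the heights and locations of the maxima gives $\alpha=\pm1$ and $\alpha_0=0$. Setting $z=0$ gives $k=0$, which proves (a). The value $\alpha=-1$ requires $\psi$ to be even, that is, $\nu_1=\nu_2$.

Under the assumptions of (b), these balls have dense union. On each one, $\tilde z=\alpha z$ and $(\nabla\tilde\tau_1,\nabla\tilde\tau_2)=\alpha(\nabla\tau_1,\nabla\tau_2)$. The two subsets of $D$ where the gradient identity holds with $\alpha=1$ and with $\alpha=-1$ are closed in $D$ and cover $D$. They are disjoint because the gradients have no common zero. So one of them is all of $D$, and $\tilde\tau_i=\alpha\tau_i+c_i$ for constants $c_i$. The relation $\tilde z=\alpha z$ on a ball gives $c_1=c_2$.

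Conversely, each of the two transformations leaves $L_{12}$ and $L_{21}$ unchanged, by (2). The diagonal entries have second-order contact by Theorems 1 and 2(a). Theorem 1 then gives equivalence. $\square$

**Proof of Theorem 4.** Take $\tilde\theta=\theta^{\gamma u}$. By (13), $b_1=\gamma b_1^*$, where $b_1^*$ does not depend on $\gamma$. The amplitudes depend smoothly on $\gamma$, and their difference vanishes at $\gamma=0$. Hence $R/\gamma$ in (10) is bounded in $S^{-s_i-s_j-7/4}$, uniformly for $0<|\gamma|\le1$.

(a) By (7), (10) and Lemma 6 for $\theta$, we have $V/2\preceq\tilde V\preceq2V$ for all designs once $|\gamma|$ is small enough. The proof of Lemma 7 with $r=1$ then gives

$$J\lesssim\gamma^2\sum_{k\le n}k^{-2/d}\lesssim\gamma^2\mathcal I_n,$$

uniformly over designs. Take $\gamma$ to be a small multiple of $\mathcal I_n^{-1/2}$, so that $J\le1/2$. By Pinsker's inequality, the laws of the data at $0$ and at $\gamma$ are within total variation distance $1/2$. The two-point bound [16, Chapter 2] then shows that every estimator has mean squared error at least a constant times $\gamma^2$ at one of these two values.

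(b) As in the proof of Theorem 2(b), $b_1^*$ is nonzero on $D$ for some pair $i,j$. Let $K$ be the kernel of $\mathrm{Op}(\omega b_1^*)$. By Lemma 8(c), we can choose the filters, $B$ and $\ell_0$ so that $|K[I]|\asymp\ell$. By (10) and Lemma 8(b),

$$E_\gamma(X_IY_I)-E_0(X_IY_I)=\gamma K[I]+O(|\gamma|\ell^{7/4}).$$

Hence $\lambda_I=K[I]+O(\ell^{7/4})$. After decreasing $\ell_0$, we have $|\lambda_I|\asymp\ell$. Since $n\asymp h^{-d}$,

$$S:=\sum_I\lambda_I^2\asymp\sum_{h\le\ell\le\ell_0}\ell^{2-d}\asymp\mathcal I_n .$$

For a centered Gaussian vector $W$ with covariance matrix $\Omega$ and a symmetric matrix $M$, we have $\operatorname{Var}(W^\top MW)\le2\|\Omega\|^2\|M\|_F^2$. With Lemma 8(a), this gives $\operatorname{Var}_\gamma\hat\gamma\lesssim1/S$.

The bias is at most a multiple of $S^{-1}\sum_\ell\ell^{11/4-d}$. This is $O(S^{-1})$ for $d=2$. For $d=3$ it is $O(S^{-3/4})$, because then $S\asymp1/h$. In both cases the squared bias is $O(1/S)$, uniformly in $\gamma$. $\square$
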